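\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{booktabs}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\X}{\mathcal X}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\tr}{tr}

\title{One Sketch per Acquisition Run: Relative-Error NTK Uncertainty under Adaptive Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Active learning with neural tangent kernel (NTK) uncertainty is made affordable by compressing parameter gradients with a random sketch. The same sketch then decides which configurations join the training set, so guarantees for fixed data stop applying after the first selection. For $m$ fixed queries, ridge $\lambda$ and effective dimension $D$, Ananth and Yue bound the error in the uncertainty $U$ by $\epsilon(\lambda+U)$ using $O(\epsilon^{-2}(D+\log(m/\delta)))$ Gaussian rows. Here, we prove the relative bound $\epsilon U$ at every step of a run whose selections are sampled from the sketched scores themselves. With a standard ridge correction and any fixed $\eta>0$, a sketch with $(1+\eta)D+O(\epsilon^{-2}\log(m/\delta)\log(B/\delta))$ rows makes all $B$ selections of a batch nearly greedy, with no assumption on score gaps. Every oblivious linear sketch needs $D+\Omega(\epsilon^{-2}\log(m/\delta))$ rows even for fixed data, and always selecting the largest sketched score can require $\Omega(B/\epsilon^2)$ rows. The proof shows that the sketch is close in operator norm to a Gaussian matrix that is independent of the entire run. It also allows the network to be retrained between batches.
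\end{abstract}

\section{Introduction}
\label{sec:intro}
Reference labels for neural-network potentials come from expensive electronic-structure calculations, which makes the choice of training configurations important. The posterior variance of the empirical NTK~\citep{jacot} is a convenient guide because it does not involve labels. AdaptNTK~\citep{ananth} builds a batch by repeatedly selecting the most uncertain candidate and conditioning on it. To keep the cost low, it works with a Gaussian sketch of the tangent features.

The main theorem of \citet[Theorem~4.1]{ananth} supports this compression when the training set and the $m$ queries are fixed in advance. If the sketch has
\begin{equation}
\label{eq:old}
p\ge C\epsilon^{-2}\bigl(d_\lambda+\log(m/\delta)\bigr)
\end{equation}
rows, where $d_\lambda$ is a ridge effective dimension, then with probability $1-\delta$ every score $U$ is preserved to within $\epsilon(\lambda+U)$. Their corollary for acquisition assumes that the two best scores are separated at every step. The sketch then has no influence on the batch.

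Pools generated by molecular trajectories contain many near-duplicates, so such separation cannot be expected. When scores are close, the sketch breaks the tie, and the later training sets depend on it. A union bound over all possible batches of size $B$ handles this dependence at a cost of order $\epsilon^{-2}B\log(em/B)$ rows. The question is whether the batch size must multiply $\epsilon^{-2}$.

We show that it must for the rule that takes the largest sketched score, and that a small amount of randomization removes this cost. Our contributions are:

\begin{itemize}[leftmargin=*,nosep]
\item A relative-error guarantee along the acquisition path chosen by the sketch, including paths on which the network is retrained (Theorem~\ref{thm:main}). It gives nearly greedy selections without a gap condition (Corollary~\ref{cor:greedy}).
\item A decoupling theorem, which places the sketch within a small operator-norm distance of a copy that is independent of the path (Theorem~\ref{thm:decouple}).
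\item Lower bounds showing that, for one batch, the coefficient of the effective dimension cannot be reduced below one and the remaining term is optimal up to a factor $\log(B/\delta)$ (Section~\ref{sec:lower}).
\end{itemize}

\medskip
Overall, adaptive reuse of a sketch within a batch costs at most one logarithmic factor, and this factor does not multiply the effective dimension. Table~\ref{tab:compare} compares the guarantees.

\begin{table}[htbp]
\centering\small
\caption{Sketch dimensions for one batch. Here $D$ bounds the effective dimension, $L=\log(m/\delta)$, and $\eta>0$ is fixed. Both lower bounds hold even for the larger tolerance $\epsilon(\lambda+U)$.}
\label{tab:compare}
\setlength{\tabcolsep}{4pt}
\begin{tabular}{llll}
\toprule
Result & Training sets & Error & Rows\\
\midrule
\citet{ananth} & fixed & $\epsilon(\lambda+U)$ & $O(D/\epsilon^2+L/\epsilon^2)$\\
Theorem~\ref{thm:main}, original score & adaptive, nearly greedy & $\epsilon U$ & $O(D/\epsilon+L\log(B/\delta)/\epsilon^2)$\\
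Theorem~\ref{thm:main}, corrected ridge & adaptive, nearly greedy & $\epsilon U$ & $(1+\eta)D+O(L\log(B/\delta)/\epsilon^2)$\\
\midrule
Theorem~\ref{thm:lower}, any estimator & fixed & $\epsilon(\lambda+U)$ & at least $D+L/(8\epsilon^2)$\\
Proposition~\ref{prop:argmax}, small $\epsilon$ & adaptive, largest score & $\epsilon(\lambda+U)$ & $\Omega(B/\epsilon^2)$\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}
\label{sec:related}
Sketched ridge quantities are well studied for data that are independent of the sketch. \citet{hu} obtain the scaling $d_\lambda/\epsilon^2$ for influence functions, uniformly over the range of the curvature matrix, and show that it is needed for that uniform guarantee. \citet{avron} obtain a $d_\lambda/\epsilon$ dependence for approximate ridge regression. Sketching also adds implicit regularization, which can be offset by shrinking the ridge~\citep{derezinski,lejeune}; \citet{seth} study this effect for gradient features. The data-driven correction used below is due to \citet{romanov}, who give non-asymptotic Gaussian guarantees for it when $p\ge1.5d_\lambda$. Our estimate for fixed data (Lemma~\ref{lem:fixed}) is a form of this known principle. What we add is the passage to training sets chosen by the sketch.

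Linear sketches can fail on adaptive inputs~\citep{hardt}. The general remedy uses differential privacy and keeps about $\sqrt Q$ independent copies for $Q$ adaptive queries~\citep{hassidim,cherapanamjeri}. In our problem each copy would have to pay for the effective dimension. Greedy selection from one sketch also appears in randomized column-pivoted QR~\citep{duersch}, and \citet{grigori} analyze rank-revealing factorizations through an embedding of the whole column space. The closest statement to ours is that of \citet[Theorem~2]{xiao}, who assert nearly greedy pivots with logarithmic oversampling. Their argument treats the sketch as Gaussian conditionally on the pivots, although the pivots are functions of the sketch. Proposition~\ref{prop:argmax} shows that the analogous conclusion is false for ridge scores. The sampling rule we use in its place is an exponential mechanism~\citep{mcsherry}, and is the ridge analogue of the Gibbs pivoting rule of \citet{chen}.

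\section{Background}
\label{sec:background}

\subsection{NTK uncertainty}
Let $\phi(x)\in\R^P$ be the parameter gradient of a trained network at the configuration $x$. Let the rows of $\Phi$ be the training features and put $F=\Phi^\top\Phi$. For $\lambda>0$, the uncertainty is
\[
U(x)=\lambda\phi(x)^\top(F+\lambda I)^{-1}\phi(x)
=\min_w\bigl\{|\phi(x)-\Phi^\top w|^2+\lambda|w|^2\bigr\}.
\]
In the Gaussian-process model with noise variance $\lambda$, labeling $x$ yields the information gain $\frac12\log(1+U(x)/\lambda)$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm.

\subsection{Acquisition runs}
A run makes $B$ selections $x_1,\dots,x_B$ from a pool $\X$ of $m\ge\max\{B,1\}$ configurations. The state at step $t\in\{0,\dots,B\}$ consists of a feature map $\phi_t:\X\to\R^P$, a matrix $F_t\succeq0$ and, for $t<B$, a nonempty set $\X_t\subseteq\X$ of eligible candidates. The state is a function of $x_1,\dots,x_t$.

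The steps are divided in advance into $R\ge1$ consecutive rounds, one per batch. When $t$ and $t+1$ lie in the same round,
\[
\phi_{t+1}=\phi_t,\qquad F_{t+1}=F_t+\phi_t(x_{t+1})\phi_t(x_{t+1})^\top .
\]
At the start of a round, the state may be an arbitrary function of the earlier selections. This models retraining; training randomness that is independent of the sketch can be conditioned on. We write $U_t$ for the uncertainty in state $t$ and $d_t=\tr[F_t(F_t+\lambda I)^{-1}]$ for its effective dimension.

\section{Methods}
\label{sec:methods}

\subsection{Motivation and theoretical analysis}
Draw $S\in\R^{p\times P}$ once, with independent $\mathcal N(0,1/p)$ entries, and set $\wt\phi_t=S\phi_t$ and $\wt F_t=SF_tS^\top$. For a parameter $a\in(0,1]$, define
\begin{equation}
\label{eq:score}
\begin{aligned}
\wt U_t(x)&=\lambda\wt\phi_t(x)^\top\bigl(\wt F_t+\gamma_t\lambda I_p\bigr)^{-1}\wt\phi_t(x),\\
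\gamma_t&=\min\bigl\{g\ge a:\ \lambda\tr(\wt F_t+g\lambda I_p)^{-1}\le p\bigr\}.
\end{aligned}
\end{equation}
If $a=1$, then $\gamma_t=1$ and $\wt U_t$ is exactly the AdaptNTK score. If $a<1$, the ridge is corrected using sketched features only.

The next configuration is sampled with inverse temperature $\beta\ge0$:
\begin{equation}
\label{eq:rule}
\Prob(x_{t+1}=x\mid S,x_1,\dots,x_t)=
\frac{(\lambda+\wt U_t(x))^\beta}{\sum_{x'\in\X_t}(\lambda+\wt U_t(x'))^\beta},
\qquad x\in\X_t .
\end{equation}
This is a softmax of the sketched information gain. The limit $\beta=\infty$ selects the largest score.

Fix $D\ge0$, and call step $t$ \emph{admissible} if $d_0,\dots,d_t\le D$. This condition concerns only the path actually taken. When $R=1$, the choice $D=d_0+B$ makes every step admissible. If no candidate is selected twice, so does the effective dimension of the training set and pool combined.

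\begin{theorem}[Preservation of NTK uncertainty under adaptive acquisition]
\label{thm:main}
For each $a\in(0,1]$ there is a constant $C_a$ with the following property. Let $0<\epsilon<1$, $0<\delta\le1/2$, $0\le\beta<\infty$ and $\ell=\log(8(B+1)/\delta)$. Suppose that
\begin{equation}
\label{eq:size}
p\ \ge\ \max\left\{\frac{D}{1-a+\epsilon/C_a},\ \
C_a\left(\frac{\log(m/\delta)}{\epsilon^2}+\frac{\beta\,(\ell+\sqrt{R\ell})}{\epsilon}\right)\right\}.
\end{equation}
Then, with probability at least $1-\delta$ over $S$ and the selections \eqref{eq:rule},
\[
|\wt U_t(x)-U_t(x)|\le\epsilon\,U_t(x)
\qquad\text{for every admissible $t$ and every $x\in\X$.}
\]
\end{theorem}

The case $a=1$, $B=\beta=0$ is the setting of \citet[Theorem~4.1]{ananth}. There the error decreases from $\epsilon(\lambda+U)$ to $\epsilon U$, and the term $d_\lambda/\epsilon^2$ in \eqref{eq:old} decreases to $d_\lambda/\epsilon$. For $a<1$, the first term of \eqref{eq:size} is at most $D/(1-a)$. If $R=1$ and $\beta\le1/\epsilon$, the second term is $O(\epsilon^{-2}\log(m/\delta))$, so adaptivity changes only its constant. No constant depends on $P$, $\lambda$, the feature norms or the number of training configurations.

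\begin{corollary}[Acquisition with and without score gaps]
\label{cor:greedy}
Let $B\ge1$.
\begin{enumerate}[label=(\roman*),nosep]
\item Take $\beta=\epsilon^{-1}\log(mB/\delta)$ and assume \eqref{eq:size}. With probability at least $1-2\delta$, every selection made at an admissible step satisfies
\[
\lambda+U_t(x_{t+1})\ge(1-3\epsilon)\max_{x\in\X_t}\bigl(\lambda+U_t(x)\bigr).
\]
For $R=1$ and $a<1$, it suffices to take
$p=D/(1-a)+O_a\bigl(\epsilon^{-2}\log(m/\delta)\log(B/\delta)\bigr)$.
\item Suppose that along the full-space greedy path $d_t\le D$, and that the two largest eligible scores satisfy $U_t^{(1)}-U_t^{(2)}>\epsilon(U_t^{(1)}+U_t^{(2)})$. If \eqref{eq:size} holds with $\beta=0$, then selecting the largest sketched score reproduces that path with probability at least $1-\delta$.
\end{enumerate}
\end{corollary}

Part~(i) applies to every pool, including pools with exact ties. For small $\epsilon$, each selection has information gain within $O(\epsilon)$ of the best available. Part~(ii) sharpens \citet[Corollary~4.2]{ananth} by removing $2\lambda$ from the normalization of the gap.

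The reason that one sketch suffices is the following result.

\begin{theorem}[Decoupling the sketch from its selections]
\label{thm:decouple}
Let $a,\delta,\beta,\ell$ be as in Theorem~\ref{thm:main}, and let $T$ be the sequence of selections made at admissible steps. There is a constant $C'_a$ such that, if $D\le(1-a/2)p$ and $p\ge C'_a\bigl(\log(m/\delta)+\beta(\ell+\sqrt{R\ell})\bigr)$, then $(S,T)$ can be coupled with a matrix $S'$ that has the law of $S$, is independent of $T$, and satisfies
\[
\Prob\left(\|S-S'\|>C'_a\,\frac{\ell+\beta(\ell+\sqrt{R\ell})}{p}\right)\le\frac\delta2 .
\]
\end{theorem}

To see why $B$ enters only through a logarithm, consider the gradient of $\log(\lambda+\wt U_t(x))$ with respect to $S$. Up to a small correction it has rank one, say $2yz^\top$. If $x$ is selected, then $yy^\top$ and $zz^\top$ are bounded by the increments of two increasing, bounded matrix sequences. Thus a selection uses up the directions of the sketch about which it is informative. The log-likelihood of the whole path consequently has a gradient of small operator norm, and a transport inequality turns this bound into a coupling. Appendix~\ref{app:upper} contains the proofs.

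\subsection{Sequential acquisition with rank-one updates}
\label{sec:updates}
For $a=1$, the Sherman--Morrison recursion of AdaptNTK applies unchanged. Sampling from \eqref{eq:rule} adds $O(m)$ operations to its $O(p^2+mp)$ cost per selection.

For $a<1$, changing the ridge requires $O(p^3+mp^2)$ operations, but it need not change often. Recompute $\gamma_t$ at the start of each round and then once every $1+\lfloor\epsilon p/C_a\rfloor$ steps, and use rank-one updates in between. Beyond the initialization of each round, the amortized cost is $O_a(\epsilon^{-1}(p^2+mp))$ per selection. The proofs in Appendix~\ref{app:upper} cover this schedule as well.

\section{Lower Bounds}
\label{sec:lower}

\subsection{Arbitrary linear sketches}
The first bound holds before any selection is made, and it allows any sketch distribution and any estimator.

\begin{theorem}[Necessary sketch dimension]
\label{thm:lower}
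Let $D,m\ge1$ be integers, let $0<\epsilon\le1/20$ and $0<\delta\le1/100$, and let $P$ be sufficiently large. Let $S$ be a random $p\times P$ matrix whose law does not depend on the features. Suppose that an estimator is given $S$, $S\Phi^\top$ and the $m$ sketched queries, and that for every $\Phi$ with $D$ rows and every set of queries it approximates all $U(x)$ to within $\epsilon(\lambda+U(x))$ with probability at least $1-\delta$. Then
\[
p\ge D+\tfrac18\,\epsilon^{-2}\log(m/\delta).
\]
\end{theorem}

A matrix with $D$ rows has effective dimension less than $D$. Hence, for $a<1$, $R=1$ and $\beta\le1/\epsilon$, the dimension in Theorem~\ref{thm:main} has the optimal order, and its coefficient of $D$ tends to the optimal value as $a\to0$. For the original score, the term $D/\epsilon$ is also necessary (Appendix~\ref{app:lower-any}).

\subsection{Selecting the largest score}
The second bound shows that the dependence on $\beta$ is real.

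\begin{proposition}[Cost of sharp selection]
\label{prop:argmax}
There are absolute constants $b_0,c_0>0$ with the following property. For every $B\ge b_0^2$ there is an instance with $m=2B+1$, $F_0=0$, $R=1$ and all unselected candidates eligible, such that the following holds. Fix $a\in(0,1]$ and $b\in[b_0,\infty]$, and let $\beta=b\sqrt p$. For all sufficiently large $p$, with probability at least $2/3$, some candidate satisfies
\[
|\wt U_B(x)-U_B(x)|>c_0\min\bigl\{\beta/p,\ \sqrt{B/p}\bigr\}\,\bigl(\lambda+U_B(x)\bigr).
\]
For $\beta=\infty$, one candidate can be added so that, with probability at least $2/3$, the next selection attains at most a fraction $1-c_0\sqrt{B/p}$ of the largest eligible value of $\lambda+U_B$.
\end{proposition}

In this instance $d_t\le B$ and $\log m=O(\log B)$. For small $\epsilon$, selecting the largest score therefore needs $\Omega(B/\epsilon^2)$ rows. At constant failure probability, Corollary~\ref{cor:greedy}(i) needs only $O(B+\epsilon^{-2}\log^2B)$. Taking $b=\sqrt B$ shows that the term $\beta/\epsilon$ in \eqref{eq:size} cannot be removed.

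\section{Limitations}
\label{sec:limitations}
First, for nearly greedy selection the upper and lower bounds differ by a factor $\log(B/\delta)$ in the accuracy term, and we have not proved that the dependence on $R$ is optimal. Second, the scores have purely relative error, but Corollary~\ref{cor:greedy}(i) measures selections by $\lambda+U$. Third, Proposition~\ref{prop:argmax} takes $p\to\infty$ for each fixed $B$. Finally, the coupling relies on Gaussian entries, the constants are not optimized, and we report no experiments. The results concern fidelity to the full-space uncertainty and do not address how well that uncertainty predicts force errors.

\section{Conclusion}
A single Gaussian sketch can choose a batch and remain accurate on the training sets that it creates. With softmax selection and a corrected ridge, it needs slightly more rows than the effective dimension, plus a term that is polylogarithmic in the pool and batch sizes. Whether the last logarithmic factor can be removed, and whether structured sketches admit a similar decoupling, remain open.

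\clearpage
\appendix
\section*{Supplementary Information}
Appendix~\ref{app:upper} proves the results of Section~\ref{sec:methods}. It treats fixed data, bounds the gradients of the scores, records two probabilistic tools, and then constructs the coupling. Appendix~\ref{app:lower} proves the lower bounds.

\section{Proof of the adaptive sketch-preservation result}
\label{app:upper}

Dividing all features by $\sqrt\lambda$, we may assume $\lambda=1$. In this appendix, $C,c>0$ depend only on $a$ and may change from line to line. Gradients are taken with respect to $S$, using the Frobenius inner product.

For $F=AA^\top$, $\phi\in\R^P$ and $g>0$, let $U=\phi^\top(F+I)^{-1}\phi$ and
\[
W=(SFS^\top+gI)^{-1},\qquad u(S,g)=\phi^\top S^\top WS\phi,\qquad
H(F,g)=A(A^\top S^\top SA+gI)^{-1}A^\top .
\]
The Woodbury identity gives $H(F,g)=g^{-1}(F-FS^\top WSF)$, so $H$ does not depend on the factor $A$. It also gives
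\begin{equation}
\label{eq:variational}
g\,u(S,g)=\min_w\bigl\{|S(\phi-Aw)|^2+g|w|^2\bigr\}.
\end{equation}
On the interval $g>-\lambda_{\min}(SFS^\top)$, the function $\Psi(g)=p/\tr W$ increases from $0$ to $\infty$, with
\begin{equation}
\label{eq:psi}
\Psi'(g)=p\tr(W^2)/(\tr W)^2\ge1 .
\end{equation}
The solution $\bar\gamma$ of $\Psi(\bar\gamma)=1$ is therefore a smooth function of $S$. It is at most $1$ and is nonincreasing in $F$. The ridge factor in \eqref{eq:score} is $\gamma(S,F)=\max\{a,\bar\gamma\}$.

We measure how much $S$ can shrink a residual by
\[
\sigma(S,F,\phi)=1\wedge\inf\bigl\{(|Sr|^2+|w|^2)^{1/2}:\ r=\alpha\phi-Aw,\ |r|=1\bigr\},
\]
where the infimum is over $\alpha\in\R$ and $w$. This quantity does not depend on the factor $A$, and it is $1$-Lipschitz in $S$ for the operator norm. Put $\sigma_*=a/40$.

To include the schedule of Section~\ref{sec:updates}, we let $\gamma_t=\gamma(S,F_{t'})$, where $t'\le t$ is the latest step at which the ridge was recomputed. The steps $t'$ and $t$ lie in the same round, and $t-t'\le\epsilon p/C_a$. Definition \eqref{eq:score} is the case $t'=t$.

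\subsection{Fixed data}
We use Gordon's comparison inequality and its convex converse, as stated by \citet[Theorem~3]{cgmt}. Let $\xi\in\R^p$ and $h\in\R^P$ have independent $\mathcal N(0,1/p)$ entries. For compact sets $\mathcal V\subset\R^P$, $\mathcal Y\subset\R^p$ and continuous $\psi$, put
\[
\mathsf P=\min_{r\in\mathcal V}\max_{y\in\mathcal Y}\{y^\top Sr+\psi(r,y)\},\qquad
\mathsf A=\min_{r\in\mathcal V}\max_{y\in\mathcal Y}\{|r|\xi^\top y+|y|h^\top r+\psi(r,y)\}.
\]
Then $\Prob(\mathsf P<s)\le2\Prob(\mathsf A\le s)$ for every $s$. If both sets are convex and $\psi$ is convex in $r$ and concave in $y$, then also $\Prob(\mathsf P>s)\le2\Prob(\mathsf A\ge s)$.

\begin{lemma}
\label{lem:fixed}
Fix $F$ and $\phi$, let $d=\tr[F(F+I)^{-1}]$, and suppose that $g=1-d/p\ge a/2$. For $0<\zeta\le1$, with probability at least $1-Ce^{-cp\zeta^2}$,
\[
|u(S,g)-U|\le\zeta U,\qquad |\gamma(S,F)-\max\{a,g\}|\le\zeta,\qquad \sigma(S,F,\phi)\ge3\sigma_* .
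\]
\end{lemma}

\begin{proof}
We may assume $\phi\ne0$: for $\phi=0$ the first claim is trivial, and $\sigma(S,F,0)\ge\sigma(S,F,\phi')$ for all $\phi'$. Choose $A$ with full column rank; if $F=0$, the vectors $w,v,q$ below are absent. Put $K=A^\top A$ and $\rho=\sqrt{d/p}$. Then $g=1-\rho^2$ and $1-\rho\ge g/2\ge a/4$.

Let $w_0$ minimize $|\phi-Aw|^2+|w|^2$ and let $r_0=\phi-Aw_0$, so that $|r_0|^2\le U$. Write
\[
w=\alpha w_0+(K+I)^{-1/2}v,\qquad r=\alpha\phi-Aw,\qquad q=(K+I)^{-1/2}A^\top h .
\]
Then
\begin{equation}
\label{eq:param}
|r|^2+|w|^2=\alpha^2U+|v|^2,\qquad h^\top r=\alpha h^\top r_0-q^\top v .
\end{equation}
Define
\[
\Delta=\bigl||\xi|-1\bigr|+\bigl||q|-\rho\bigr|+|h^\top r_0|/\sqrt U .
\]
The functions $|\xi|$, $|q|$ and $h^\top r_0/\sqrt U$ are $1$-Lipschitz, with $\E|\xi|^2=1$ and $\E|q|^2=\rho^2$. Gaussian concentration gives $\|\Delta\|_{L^k}\le C\sqrt{k/p}$ for all $k\ge1$.

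\emph{The score.} Set $\alpha=1$, so that $w$ is an affine function of $r$. By \eqref{eq:variational},
\[
\sqrt{g\,u(S,g)}=\min_r\max_{|y|\le1}\Bigl\{y^\top Sr+\sqrt g\,|w|\sqrt{1-|y|^2}\Bigr\}.
\]
The last term is convex in $r$ and concave in $y$. For now restrict to $|v|\le M$, where $M\ge\sqrt{U/g}$. Maximizing over $y$ in the comparison problem gives $\mathsf A=\min_v\wt J(v)$, where
\[
\wt J(v)^2=(|r||\xi|+h^\top r)_+^2+g|w|^2 .
\]
Let $\hat q=q/|q|$ and define
\[
J(v)^2=(|r|-\rho\hat q^\top v)_+^2+g|w|^2,\qquad N(v)^2=U+|v|^2=|r|^2+|w|^2 .
\]
By \eqref{eq:param}, $|\wt J-J|\le\Delta N$. We bound $J$ using the identity
\begin{equation}
\label{eq:square}
(x-\rho s)^2=g(x^2-s^2)+(\rho x-s)^2 .
\end{equation}
It implies $(x-\rho s)_+^2\ge g(x^2-s^2)$ for $x,s\ge0$, since the right side is negative when $x<\rho s$. Hence
\[
J^2\ge g(|r|^2-|v|^2+|w|^2)=gU,
\]
with equality if $v=s\hat q$ and $s=\rho|r|$. Such an $s$ exists in $[0,\sqrt{U/g}]$. Indeed, $s-\rho|r|$ is continuous and nonpositive at $0$, and it is nonnegative at $\sqrt{U/g}$ because $|r|^2\le U+s^2$. Thus $\min J=\sqrt{gU}$.

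Since $|v|\le N$, we also have
\[
J^2\ge(|r|-\rho N)_+^2+g(N^2-|r|^2)\ge(1-\rho)^2N^2 .
\]
For the last step, the middle expression equals $(N-\rho|r|)^2$ when $|r|\ge\rho N$, by \eqref{eq:square}, and is at least $g^2N^2$ otherwise. Therefore $|\wt J-J|\le(4\Delta/a)J$, and $|\mathsf A/\sqrt{gU}-1|\le4\Delta/a$.

Apply both comparison inequalities, integrate the tails, and let $M\to\infty$ using Fatou's lemma. This gives $\|\sqrt{u(S,g)/U}-1\|_{L^k}\le C\sqrt{k/p}$ for all $k\ge1$. Consequently
\begin{equation}
\label{eq:moment}
\|u(S,g)-U\|_{L^k}\le CU\sqrt{k/p},\qquad 1\le k\le p .
\end{equation}

\emph{The ridge.} Apply \eqref{eq:moment} to each column of $A$. The corresponding values of $U$ sum to $d=p-gp$, and those of $u$ sum to $\tr(WSFS^\top)=p-g\tr W$. Minkowski's inequality yields $\|p^{-1}\tr W-1\|_{L^k}\le C\sqrt{k/p}$.

Now use Markov's inequality with $k=cp\zeta^2$; if this is less than $1$, the lemma holds by the choice of $C$. With the required probability, $|u(S,g)-U|\le\zeta U$ and $|p^{-1}\tr W-1|\le\zeta/2$. By \eqref{eq:psi}, the latter gives $|\bar\gamma-g|\le|\Psi(g)-1|\le\zeta$. This proves the first two claims.

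\emph{The lower bound on $\sigma$.} Let $\mathcal V$ be the unit sphere in the span of $\phi$ and the columns of $A$. Define the seminorm $\nu(r)=\min\{|w|:r=\alpha\phi-Aw\text{ for some }\alpha\}$ on this span. Then
\[
\sigma\ge1\wedge\mathsf P/\sqrt2,\qquad \mathsf P=\min_{r\in\mathcal V}\{|Sr|+\nu(r)\}.
\]
With $\mathcal Y$ the unit sphere, the comparison value is $\mathsf A=\min_{\mathcal V}\{|\xi|+h^\top r+\nu(r)\}$. By \eqref{eq:param}, $|h^\top r|\le(\rho+\Delta)(1+\nu(r))$ on $\mathcal V$. If $\Delta\le a/16$, then $\rho+\Delta\le1$ and $\mathsf A\ge1-\rho-2\Delta\ge a/8$. Hence
\[
\Prob(\mathsf P<a/9)\le2\Prob(\Delta>a/16)\le Ce^{-cp}.
\]
Finally, $a/(9\sqrt2)\ge3\sigma_*$.
\end{proof}

\subsection{Sensitivity to the sketch}
The next two lemmas are deterministic.

\begin{lemma}
\label{lem:stable}
\begin{enumerate}[label=(\roman*),nosep]
\item Suppose $\sigma(S,F,\phi)\ge\sigma_*$. Then $\|H(F,g)\|\le C$ and $\|H(F+\phi\phi^\top,g)\|\le C$ for $g\in[a,1]$. Moreover, $\|\nabla\gamma(S,F)\|\le C/p$ if this gradient exists.
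\item Suppose $\sigma(S',F,\phi)\ge3\sigma_*$ and $\|S-S'\|\le\zeta\le\sigma_*$. Then $|\gamma(S,F)-\gamma(S',F)|\le C\zeta$, and $|u(S,g)-u(S',g)|\le C\zeta\,u(S',g)$ for $g\in[a/2,1]$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $A'$ be $A$ or $[A,\phi]$. The definition of $\sigma$ gives $A'^\top S^\top SA'+gI\succeq a\sigma_*^2A'^\top A'$. Thus both matrices $H$ have norm at most $1/(a\sigma_*^2)$.

If $\gamma=a$, then $\gamma$ is at its minimum and its gradient, if it exists, is zero. If $\gamma>a$, differentiating $\tr W=p$ gives
\[
\nabla\gamma=-2W^2SF/\tr(W^2),
\]
with $W$ and $H$ evaluated at $g=\gamma$. Here $\tr(W^2)\ge p$ and $\|W\|\le1/a$. Also $WSF=SH$ and $HS^\top SH\preceq H$, so $\|WSF\|\le\|H\|^{1/2}\le C$.

(ii) Part~(i) applies along the segment from $S'$ to $S$. The gradient of $\gamma$ has rank at most $p$, so its nuclear norm is at most $C$ wherever $\gamma>a$. Integrating along the segment proves the first claim. For $r=\phi-Aw$,
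\[
|(S-S')r|\le\zeta|r|\le C\zeta\,(|S'r|^2+g|w|^2)^{1/2}.
\]
The square roots of the objectives in \eqref{eq:variational} for $S$ and $S'$ thus agree up to a factor $1\pm C\zeta$, for every $w$. The second claim follows.
\end{proof}

For a given path, put
\[
\sigma_t(S)=\min_{x\in\X}\sigma(S,F_t,\phi_t(x)),\qquad
\Gamma_t(x)=\nabla\log(1+\wt U_t(x)),
\]
where the path is held fixed when differentiating. There are finitely many paths and $\gamma$ is locally Lipschitz, so for almost every $S$ all the gradients below exist.

\begin{lemma}
\label{lem:bessel}
Fix such an $S$ and a path $x_1,\dots,x_n$ with $\sigma_t(S)\ge\sigma_*$ for all $t<n$. The matrices $\Gamma_t=\Gamma_t(x_{t+1})$ satisfy
\[
\|\Gamma_t\|_F\le C,\qquad \sum_{t<n}\Gamma_t\Gamma_t^\top\preceq CR\,I_p,\qquad \sum_{t<n}\Gamma_t^\top\Gamma_t\preceq CR\,I_P .
\]
\end{lemma}

\begin{proof}
It suffices to prove the bounds with $R=1$ for the steps $t<n$ of one round, and then add over rounds. Within a round, $\gamma_t$ is nonincreasing and lies in $[a,1]$. For the last step $t$ under consideration, we define the successor by the rank-one update of $F_t$, with $\gamma_{t+1}=\gamma_t$.

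Write $\phi=\phi_t(x_{t+1})$, $u=\wt U_t(x_{t+1})$ and $W_t=(SF_tS^\top+\gamma_tI)^{-1}$. Set
\[
y_t=\frac{W_tS\phi}{\sqrt{1+u}},\qquad z_t=\frac{\phi-F_tS^\top W_tS\phi}{\sqrt{1+u}} .
\]
Differentiating $u=\phi^\top S^\top W_tS\phi$ gives
\begin{equation}
\label{eq:gradient}
\Gamma_t=2y_tz_t^\top-|y_t|^2\,\nabla\gamma_t .
\end{equation}

By the Sherman--Morrison identity, $W_t-y_ty_t^\top=(SF_{t+1}S^\top+\gamma_tI)^{-1}$. Lowering the ridge from $\gamma_t$ to $\gamma_{t+1}$ increases this inverse by at most $(\gamma_{t+1}^{-1}-\gamma_t^{-1})I$. Therefore
\[
y_ty_t^\top\preceq(\gamma_{t+1}^{-1}I-W_{t+1})-(\gamma_t^{-1}I-W_t).
\]
Each matrix in parentheses lies between $0$ and $a^{-1}I$. Summing, we obtain
\begin{equation}
\label{eq:left}
\sum_ty_ty_t^\top\preceq a^{-1}I_p,\qquad \sum_t|y_t|^2\le p/a .
\end{equation}

Next let $F_t=AA^\top$ and $A'=[A,\phi]$. In $A'^\top S^\top SA'+\gamma_tI$, the Schur complement of the leading block is $\gamma_t(1+u)$. Block inversion and the identity $H(F_t,\gamma_t)S^\top=F_tS^\top W_t$ give
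\[
H(F_{t+1},\gamma_t)=H(F_t,\gamma_t)+\gamma_t^{-1}z_tz_t^\top .
\]
Since $H$ decreases in $g$ and $\gamma_t\le1$, it follows that $z_tz_t^\top\preceq H(F_{t+1},\gamma_{t+1})-H(F_t,\gamma_t)$. Summing, and applying Lemma~\ref{lem:stable}(i) at the last step, we get
\begin{equation}
\label{eq:right}
\sum_tz_tz_t^\top\preceq CI_P .
\end{equation}

In particular $|y_t|,|z_t|\le C$. Lemma~\ref{lem:stable}(i) at step $t'$ gives $\|\nabla\gamma_t\|\le C/p$. By \eqref{eq:gradient}, $\|\Gamma_t\|_F\le C$ and
\[
\Gamma_t\Gamma_t^\top\preceq C\bigl(y_ty_t^\top+p^{-2}|y_t|^2I_p\bigr),\qquad
\Gamma_t^\top\Gamma_t\preceq C\bigl(z_tz_t^\top+p^{-2}|y_t|^2I_P\bigr).
\]
Now use \eqref{eq:left} and \eqref{eq:right}.
\end{proof}

\subsection{Two probabilistic tools}
The first tool combines the supermartingale method of \citet{tropp} with the device of \citet{minsker} for removing the ambient dimension.

\begin{lemma}
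\label{lem:martingale}
Let $G_1,\dots,G_B$ be adapted random matrices such that, almost surely, $\|G_s\|_F\le1$, $\sum_sG_sG_s^\top\preceq RI$ and $\sum_sG_s^\top G_s\preceq RI$. Let $\E_{s-1}$ denote conditional expectation given the past, and put $Y=\|\sum_s(G_s-\E_{s-1}G_s)\|$. For $k\ge\max\{2,\log B\}$,
\[
\|Y\|_{L^k}\le6(k+\sqrt{Rk}).
\]
\end{lemma}

\begin{proof}
Let $X_s=\left(\begin{smallmatrix}0&G_s\\G_s^\top&0\end{smallmatrix}\right)$. For $0<\theta\le1/2$, put
\[
Z_n=\sum_{s\le n}\bigl(\theta X_s-\theta\E_{s-1}X_s-\theta^2X_s^2\bigr).
\]
Since $e^{x-x^2}\le1+x$ for $|x|\le1/2$ and the logarithm is operator monotone,
\[
\log\E_{s-1}e^{\theta X_s-\theta^2X_s^2}\preceq\theta\E_{s-1}X_s .
\]
Lieb's concavity theorem implies $\E\tr e^{M+X}\le\tr\exp(M+\log\E e^X)$ for symmetric matrices with $M$ fixed~\citep{tropp}. Hence $\tr e^{Z_n}$ is a supermartingale, and
\[
\E\tr(e^{Z_B}-I-Z_B)\le-\E\tr Z_B\le2\theta^2B\le B/2 .
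\]
The function $e^x-1-x$ is nonnegative, and it is at least $e^v/2$ when $x\ge v\ge2$. Thus $\Prob(\lambda_{\max}(Z_B)\ge v)\le Be^{-v}$ for $v\ge2$.

Outside this event, $\theta Y\le v+\theta^2R$. Taking $\theta=\min\{1/2,\sqrt{v/R}\}$ gives $\Prob(Y>2v+2\sqrt{Rv})\le Be^{-v}$. So $Y$ is stochastically dominated by $2V+2\sqrt{RV}$, where $V-2-\log B$ is a standard exponential variable. Finally, $\|V\|_{L^k}\le3k$.
\end{proof}

The second tool is a transport--information inequality. Its Euclidean case with $k=2$ is classical~\citep{otto}. The synchronous-coupling proof is also known; see \citet{khudiakova} for $L^\infty$ bounds. We need the operator norm on both sides, so we include the argument.

\begin{lemma}
\label{lem:transport}
Let $\mu$ be the law of $S$, let $k\ge2$, and let $f\ge0$ be bounded and locally Lipschitz. There is a measure $\Pi$ on pairs $(S,S')$, with marginals $f\mu$ and $(\int f\,d\mu)\mu$, such that
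\[
\int\|S-S'\|^k\,d\Pi\le p^{-k}\int_{\{f>0\}}\|\nabla\log f\|^kf\,d\mu .
\]
\end{lemma}

\begin{proof}
By homogeneity, assume $\int f\,d\mu=1$. Multiplying $S$ by $\sqrt p$ reduces the claim to standard Gaussian $\mu$, without the factor $p^{-k}$. Denote the integral on the right by $\mathcal I(f)$, and assume that it is finite.

Suppose first that $f$ is bounded away from zero and is smooth with bounded first and second derivatives. Using the same matrix Brownian motion $\mathsf B$, solve
\[
dX_s=(-X_s+\nabla\log f(X_s))\,ds+\sqrt2\,d\mathsf B_s,\qquad
dX'_s=-X'_s\,ds+\sqrt2\,d\mathsf B_s ,
\]
starting from the invariant laws $f\mu$ and $\mu$. Both drifts are globally Lipschitz. Subtracting the equations gives
\[
X_s-X'_s=e^{-s}(X_0-X'_0)+\int_0^se^{-(s-v)}\nabla\log f(X_v)\,dv .
\]
By stationarity and Minkowski's inequality, $\limsup_{s\to\infty}\E\|X_s-X'_s\|^k\le\mathcal I(f)$.

For general $f$, let $(Q_s)$ be the Ornstein--Uhlenbeck semigroup and put $f_j=(1-1/j)Q_{1/j}f+1/j$. These densities have the regularity just assumed and converge to $f$ in $L^1(\mu)$. The gradient of $f$ vanishes almost everywhere on $\{f=0\}$. It belongs to $L^k(\mu)$, because $f$ is bounded and $\mathcal I(f)<\infty$. Hence $\nabla Q_sf=e^{-s}Q_s\nabla f$. H\"older's inequality gives
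\[
\|Q_s\nabla f\|^k\le(Q_sf)^{k-1}\,Q_s\bigl(\mathbf 1_{\{f>0\}}\|\nabla\log f\|^kf\bigr),
\]
so $\mathcal I(f_j)\le\mathcal I(f)$. Choose couplings of $f_j\mu$ and $\mu$ with cost at most $\mathcal I(f)+1/j$. They form a tight family. Any weak limit point has the required marginals, and has the required cost by lower semicontinuity.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:decouple}}
Lemma~\ref{lem:bessel} needs a lower bound on $\sigma_s(S)$ along an adaptive path. We obtain it inductively: the bound at steps before $t$ allows us to decouple the first $t$ selections, and this coupling gives the bound at step $t$.

Let $\tau$ be the first inadmissible step, with $\tau=B+1$ if there is none. For $0\le t\le B$, define
\[
T_t=(x_1,\dots,x_{t\wedge\tau}),\qquad
\mathcal G_t=\{\sigma_s(S)\ge2\sigma_*\text{ for all }s<t\wedge\tau\}.
\]
Then $T=T_B$. The event $\{t<\tau\}$ is determined by $T_t$, and on this event so is the state at step $t$.

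\emph{Step 1: a coupling on $\mathcal G_t$.} Fix $t$. For a possible value $\omega$ of $T_t$, of length $|\omega|$, let $L_\omega(S)=\Prob(T_t=\omega\mid S)$. This is the product of the $|\omega|$ probabilities in \eqref{eq:rule}. Define
\[
\chi_\omega(S)=1\wedge\Bigl(\sigma_*^{-1}\min_{s<|\omega|}\sigma_s(S)-1\Bigr)_+,\qquad
f_\omega=L_\omega\chi_\omega^\ell ,
\]
with $\chi_\omega=1$ for the empty path. The function $f_\omega$ is bounded and locally Lipschitz, and $\|\nabla\chi_\omega\|\le1/\sigma_*$ almost everywhere. Also $\mathcal G_t=\{\chi_{T_t}(S)=1\}$.

Condition on $S$. For $s<B$, let $I_s$ be the indicator that $s<t\wedge\tau$ and $\sigma_j(S)\ge\sigma_*$ for all $j\le s$. It is determined by $x_1,\dots,x_s$ and is nonincreasing in $s$. Put $G_{s+1}=I_s\Gamma_s(x_{s+1})$. On $\{\chi_{T_t}>0\}$, differentiating \eqref{eq:rule} gives
\[
\nabla\log L_{T_t}=\beta\sum_{s<B}\bigl(G_{s+1}-\E[G_{s+1}\mid S,x_1,\dots,x_s]\bigr).
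\]
By Lemma~\ref{lem:bessel}, the matrices $G_s/C$ satisfy the hypotheses of Lemma~\ref{lem:martingale}. We apply that lemma with $k=\ell$ and integrate over $S$. Since $\nabla\log f_\omega=\nabla\log L_\omega+\ell\,\nabla\chi_\omega/\chi_\omega$, we obtain
\begin{align*}
\Bigl(\sum_\omega\int_{\{f_\omega>0\}}\|\nabla\log f_\omega\|^\ell f_\omega\,d\mu\Bigr)^{1/\ell}
&\le\Bigl\|\,\chi_{T_t}\|\nabla\log L_{T_t}\|+\ell/\sigma_*\Bigr\|_{L^\ell}\\
&\le C\bigl(\ell+\beta(\ell+\sqrt{R\ell})\bigr)=:\Lambda .
\end{align*}

Let $\Pi_\omega$ be the measure given by Lemma~\ref{lem:transport} for $f_\omega$ and $k=\ell$. Define the joint law of $(T_t,S,S')$ by assigning to $\{T_t=\omega\}$ the measure
\[
\Pi_\omega+\bigl((L_\omega-f_\omega)\mu\bigr)\otimes\mu .
\]
Its first marginal is $L_\omega\mu$, so $(T_t,S)$ has the correct law. Its second marginal is $\Prob(T_t=\omega)\mu$, so $S'$ has law $\mu$ and is independent of $T_t$. The product term gives no mass to $\{\chi_\omega=1\}$. With $\varrho=e\Lambda/p$, Markov's inequality therefore gives
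\begin{equation}
\label{eq:couple}
\Prob\bigl(\mathcal G_t,\ \|S-S'\|>\varrho\bigr)\le e^{-\ell}.
\end{equation}

\emph{Step 2: the event $\mathcal G_B$ is likely.} Choose $C'_a$ large enough that $\varrho\le\sigma_*$. For $t<B$, the event
\[
\mathcal G_t\setminus\mathcal G_{t+1}=\mathcal G_t\cap\{t<\tau,\ \sigma_t(S)<2\sigma_*\}
\]
depends only on $(T_t,S)$. We may therefore compute its probability in the coupling for $T_t$. On this event, either $\|S-S'\|>\varrho$ or $\sigma_t(S')<3\sigma_*$.

Given $T_t$ with $t<\tau$, the state is fixed, $d_t\le(1-a/2)p$, and $S'$ has law $\mu$. Lemma~\ref{lem:fixed} with $\zeta=1$, a union bound over $\X$, and \eqref{eq:couple} yield
\[
\Prob(\mathcal G_t\setminus\mathcal G_{t+1})\le e^{-\ell}+Cme^{-cp}.
\]
The event $\mathcal G_0$ is certain. Summing over $t<B$ and using \eqref{eq:couple} once more, we find that the coupling for $T_B$ satisfies
\[
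\Prob(\|S-S'\|>\varrho)\le(B+1)e^{-\ell}+CBme^{-cp}\le\delta/2 .
\]
The last inequality holds for large $C'_a$, since $B\le m$ and $\delta\le1/2$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:greedy}}
Let $\zeta=c_1\epsilon$, where $c_1\le\sigma_*$ is a small constant depending only on $a$. Note that $\ell\le5\log(m/\delta)$. Choose $C_a\ge1/c_1$ so large that \eqref{eq:size} implies both of the following:
\begin{itemize}[nosep]
\item Theorem~\ref{thm:decouple} applies and gives $\Prob(\|S-S'\|>\zeta)\le\delta/2$;
\item the failure probability in Lemma~\ref{lem:fixed} is at most $\delta/(2m(B+1))$.
\end{itemize}
At every admissible step, \eqref{eq:size} gives $g_t:=1-d_t/p\ge a-\zeta\ge a/2$.

Condition on $T$, and apply Lemma~\ref{lem:fixed} to $S'$ for every admissible step and every $x\in\X$. With probability at least $1-\delta$ overall, all these conclusions hold and $\|S-S'\|\le\zeta$. We work on this event and fix an admissible $t$ and a query $x$.

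A rank-one update increases the effective dimension by at most one, so $|g_{t'}-g_t|\le(t-t')/p\le\zeta$. Lemmas~\ref{lem:fixed} and~\ref{lem:stable}(ii) give
\[
|\gamma_t-g_t|\le|\gamma(S,F_{t'})-\gamma(S',F_{t'})|+|\gamma(S',F_{t'})-g_{t'}|+|g_{t'}-g_t|\le C\zeta .
\]
For $0<g\le g'$ we have $u(S,g')\le u(S,g)\le(g'/g)\,u(S,g')$. Apply this fact, then Lemma~\ref{lem:stable}(ii), then Lemma~\ref{lem:fixed}, all with $F=F_t$ and $\phi=\phi_t(x)$:
\[
\wt U_t(x)=u(S,\gamma_t)=(1\pm C\zeta)\,u(S,g_t)=(1\pm C\zeta)\,u(S',g_t)=(1\pm C\zeta)\,U_t(x).
\]
The constants here do not depend on $c_1$. Taking $c_1$ small proves Theorem~\ref{thm:main}. \hfill$\square$

\medskip
For Corollary~\ref{cor:greedy}(i), consider the candidates whose value of $\lambda+\wt U_t$ is below $e^{-\epsilon}$ times the eligible maximum. Their total probability in \eqref{eq:rule} is at most $me^{-\beta\epsilon}=\delta/B$. So with probability at least $1-\delta$, no such candidate is ever selected. Combine this with Theorem~\ref{thm:main} and the inequality $e^{-\epsilon}(1-\epsilon)/(1+\epsilon)\ge1-3\epsilon$.

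For part~(ii), apply Theorem~\ref{thm:main} with $\beta=0$ to the run in which only the full-space greedy choice is eligible at each step. All $m$ scores are then accurate along that path. The gap condition says $(1-\epsilon)U_t^{(1)}>(1+\epsilon)U_t^{(2)}$, so by induction the largest sketched score follows the same path. \hfill$\square$

\section{Proof of the lower bounds}
\label{app:lower}
We again take $\lambda=1$. All constants in this appendix are absolute.

\subsection{Proof of Theorem~\ref{thm:lower}}
\label{app:lower-any}
The construction hides a variance-testing problem behind a large regression signal. Related lower bounds are known separately for unexplained variance~\citep{kong} and for norm estimation~\citep{jayram}.

Take $P$ larger than the claimed bound, so that we may assume $p\le P$. Let $A\in\R^{P\times D}$, $w_j\in\R^D$ and $z_j\in\R^P$ be standard Gaussian, and let $\vartheta_j$ be uniform on $\{1,1+5\epsilon\}$, all independent. For $M,M'>0$, put
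\[
\Phi=M'A^\top,\qquad \phi_j=MAw_j+\sqrt{\vartheta_j}\,z_j\qquad(1\le j\le m).
\]
As $M'\to\infty$, the score $U_j$ tends to the squared distance from $\phi_j$ to the range of $A$. This is $\vartheta_j$ times a $\chi^2_{P-D}$ variable. So for large $P$, for every $M$, and for $M'$ large enough depending on $M$, with probability at least $1-\delta$ we have $1+U_j=(1\pm\epsilon)\vartheta_jP$ for all $j$. Since $(1+\epsilon)^2<(1+5\epsilon)(1-\epsilon)^2$, the estimator identifies all the $\vartheta_j$ with probability at least $1-2\delta$.

Condition on $S$. We may replace its rows by an orthonormal basis of a $p$-dimensional space containing them, and we may reveal $A$. Neither change loses information. Given $S$ and $A$, the pairs $(\vartheta_j,S\phi_j)$ are independent, and
\[
S\phi_j\mid\vartheta_j\ \sim\ \mathcal N(0,\,M^2SAA^\top S^\top+\vartheta_jI_p).
\]
Let $\mathcal A_M=\int\sqrt{f_0f_1}$ be the affinity of the two possible densities. By Cauchy--Schwarz, the Bayes error for one $\vartheta_j$ is $\frac12\int\min\{f_0,f_1\}\ge\mathcal A_M^2/4$. Independence gives
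\[
1-2\delta\le\E(1-\mathcal A_M^2/4)^m .
\]

The two covariances commute. If $v_i,v_i'$ are their corresponding eigenvalues, then $\mathcal A_M^2=\prod_i2\sqrt{v_iv_i'}/(v_i+v_i')$. Almost surely, $SAA^\top S^\top$ has exactly $n_0=(p-D)_+$ zero eigenvalues. As $M\to\infty$, the factors from the other eigenvalues tend to $1$, so
\[
\mathcal A_M^2\longrightarrow\Bigl(1+\frac{25\epsilon^2}{4(1+5\epsilon)}\Bigr)^{-n_0/2}\ge e^{-4n_0\epsilon^2}.
\]
By dominated convergence, $\frac m4e^{-4n_0\epsilon^2}\le-\log(1-2\delta)\le\frac52\delta$. Since $m/\delta\ge100$, this gives
\[
e^{4n_0\epsilon^2}\ge\frac{m}{10\delta}\ge\sqrt{m/\delta},
\]
which is the claim. \hfill$\square$

\medskip
To see that the original score ($a=1$) needs $D/\epsilon$ rows for relative error $\epsilon$, take the training features $M'e_1,\dots,M'e_D$ and the query $e_{D+1}$. As $M'\to\infty$, the ratio $\wt U/U$ tends to a $\chi^2_{(p-D)_+}/p$ variable. Its median is at most $(1-D/p)_+$, which is less than $1-\epsilon$ when $p<D/\epsilon$.

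\subsection{Proof of Proposition~\ref{prop:argmax}}
The pool presents $B$ successive ties. The sketch resolves each in a way that tends to lower the sketched score of one further candidate.

\emph{The pool.} Let $e_0,\dots,e_B$ be orthonormal, and fix $3\ge M_1>\dots>M_B\ge2$. Put
\[
\alpha_i=\sqrt{\frac{1+M_i^2}{B}},\qquad \omega_i=\frac{M_i\alpha_i}{1+M_i^2},\qquad \kappa_t=\frac1{1+t/B},
\]
so that $4/(5B)\le\omega_i^2\le1/B$. The features are $v_{i,\pm}=M_ie_i\pm\alpha_ie_0$ for $1\le i\le B$, together with $v_0=\sqrt3\,e_0$.

Suppose that $v_{1,s_1},\dots,v_{t,s_t}$ have been selected, with signs $s_i\in\{\pm1\}$, and let $w_t=e_0-\sum_{i\le t}s_i\omega_ie_i$. Since $v_{i,s_i}^\top w_t=s_i\alpha_i/(1+M_i^2)$, we have $(F_t+I)w_t=e_0/\kappa_t$. Hence, for $j>t$,
\[
(F_t+I)^{-1}v_{j,\pm}=M_je_j\pm\alpha_j\kappa_tw_t,\qquad
U_t(v_{j,\pm})=M_j^2+\alpha_j^2\kappa_t\ge4,\qquad U_t(v_0)=3\kappa_t .
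\]
The function $\sqrt{U_t}$ is a norm and is at most $1$ on selected features. For $i\le t$ and large $b_0$, it follows that
\[
U_t(v_{i,-s_i})\le(1+2\alpha_i)^2<1.4 .
\]
So for $t<B$, the only maximizers of $U_t$ are $v_{t+1,+}$ and $v_{t+1,-}$.

\emph{The limit $p\to\infty$.} On the span of the $e_i$, the matrix $\sqrt p\,(S^\top S-I)$ converges in law to a symmetric matrix $N$. Its entries on and above the diagonal are independent centered Gaussians, with variance $2$ on the diagonal and $1$ off it. The scores depend on $S$ only through this restriction of $S^\top S$. By Skorokhod's representation, we may assume that the convergence is almost sure.

Since $\wt F_t$ has rank at most $B$, we have $1-B/p\le\gamma_t\le1$. Differentiating \eqref{eq:variational} with respect to $S^\top S$ shows that, for each of the finitely many paths and candidates,
\[
\wt U_t(v)=U_t(v)+p^{-1/2}\,r^\top Nr+o(p^{-1/2}),\qquad r=(F_t+I)^{-1}v .
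\]
As $\beta\to\infty$, with probability tending to one the $i$th selection is $v_{i,+}$ or $v_{i,-}$ for every $i$. Put $\zeta_i=e_i^\top Nw_{i-1}$. The sketched scores of these two candidates differ by $4M_i\alpha_i\kappa_{i-1}\zeta_i/\sqrt p+o(p^{-1/2})$. The limiting signs therefore satisfy
\[
\E[s_i\mid N,s_1,\dots,s_{i-1}]=\tanh(b\theta_i\zeta_i),\qquad
\theta_i=\frac{2M_i\alpha_i\kappa_{i-1}}{1+M_i^2+\alpha_i^2\kappa_{i-1}}\ge\frac c{\sqrt B}.
\]
For $b=\infty$ this means $s_i=\operatorname{sign}\zeta_i$, and $\zeta_i\ne0$ almost surely. Moreover, $\sqrt p\,(\wt U_B(v_0)-U_B(v_0))$ converges in law to $\frac34Q$, where
\[
Q=w_B^\top Nw_B=N_{00}+\sum_{i\ge1}\omega_i^2N_{ii}-2\sum_{i\ge1}\omega_is_i\zeta_i .
\]

\emph{The accumulated bias.} Let $\mathcal F_i$ be generated by $s_1,\dots,s_i$ and the entries $N_{jk}$ with $j,k\le i$. These signs are produced from those entries and independent randomness. Hence, given $\mathcal F_{i-1}$, the variable $\zeta_i$ is centered Gaussian with variance $|w_{i-1}|^2\in[1,2]$. It follows that
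\[
\E[s_i\zeta_i\mid\mathcal F_{i-1}]=\E[\zeta_i\tanh(b\theta_i\zeta_i)\mid\mathcal F_{i-1}]\ge c\min\{1,b/\sqrt B\}.
\]
The martingale $\sum_i\omega_i(s_i\zeta_i-\E[s_i\zeta_i\mid\mathcal F_{i-1}])$ has variance at most $2$, and the diagonal terms of $Q$ have variance at most $4$. By Chebyshev's inequality, there is $c_2>0$ such that, for large $b_0$,
\[
\Prob\bigl(Q<-c_2\min\{b,\sqrt B\}\bigr)\ge0.9 .
\]
Since $1+U_B(v_0)=5/2$, the first assertion follows with $c_0=c_2/5$.

For $\beta=\infty$, add a feature $v'$ that is orthogonal to all the others, with $|v'|^2=\frac32-\frac{c_2}2\sqrt{B/p}$. It does not affect the limiting law of the first $B$ selections. Its score error, multiplied by $\sqrt p$, converges to a centered Gaussian of variance $9/2$. For large $b_0$, this Gaussian exceeds $-\frac{c_2}4\sqrt B$ with probability at least $0.9$.

Thus $\wt U_B(v')>\wt U_B(v_0)$ with limiting probability at least $0.8$. All other eligible scores have limits below $1.4$, so on this event $v'$ is selected next. Its value of $1+U_B$ is exactly $1-c_0\sqrt{B/p}$ times that of $v_0$. \hfill$\square$

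\end{document}
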